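\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\LRU}{\texttt{LRU}}
\newcommand{\LFU}{\texttt{LFU}}
\newcommand{\RGD}{\texttt{RGD}}
\newcommand{\Hedge}{\texttt{Hedge}}
\newcommand{\HEnv}{\texttt{H-Env}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}

\title{Minimax-Optimal Caching Against Belady, LRU and LFU\\ at Every Cache Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
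\maketitle

\begin{abstract}
Caching policies are usually compared either with simple rules such as \LRU{} and \LFU{}, through regret, or with Belady's offline optimum, through the competitive ratio. We determine, for large caches, the strongest guarantee that can be given in terms of these policies. We first show that the optimal randomized competitive ratio of a cache of size $C$ against an offline cache of size $h\le C$ is
\[
(1+o(1))\,\frac{C}{h}\ln\frac{C+1}{C-h+1},
\]
uniformly in $h$. This is the randomized counterpart of the Sleator--Tarjan theorem, and it closes a gap left by Young in 1991. The ratio is attained by a policy that keeps one random key per cached file and no history of evictions. When $C-h$ is much larger than the largest file, the same ratio holds for arbitrary file sizes and costs. We then consider the entire miss curves of Belady's policy, \LRU{} and \LFU{}. We prove that the minimax miss ratio under given bounds on these curves is an explicit convex envelope, and that one \Hedge{}-based policy attains this envelope on every request sequence without knowing the curves.
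\end{abstract}

\noindent\textbf{Keywords:} Caching, Resource augmentation, Experts problem, Online rounding

\section{Introduction}

A cache keeps a few files close to the user, and its eviction policy determines how many requests still have to go to the server. \textit{Least Recently Used} (\LRU) and \textit{Least Frequently Used} (\LFU) are the two standard policies, and Belady's offline policy~\cite{belady} is the standard ideal. A workload is commonly summarized by the \textit{miss curves} of such policies, that is, by their miss counts as functions of the cache size.

Online learning gives guarantees relative to a single point of a miss curve. There are policies with sublinear regret against the best static cache~\cite{paschos}, and they can be made competitive as well~\cite{daniely}. Ben Mazziane and Zou~\cite{bmz} argue that the static benchmark is too weak and the competitive ratio too pessimistic, and they use the better of \LRU{} and \LFU{} instead. They show that \texttt{LeCaR}~\cite{lecar} has linear regret against this benchmark, whereas a lazy version of \Hedge{} has regret $\cO(\sqrt T)$. This guarantee is of little use on traces where both \LRU{} and \LFU{} perform poorly.

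The classical remedy for the pessimism of the competitive ratio is to compare a cache of size $C$ with an offline cache of size $h\le C$. Sleator and Tarjan~\cite{st} proved that the best deterministic ratio is $C/(C-h+1)$, and Young~\cite{young94,young02} extended this to files with costs and sizes. For randomized policies and $h=C$, the best ratio is the harmonic number $H_C$~\cite{fiat,ms}. For $h<C$, Young~\cite{young91} gave upper and lower bounds that grow logarithmically in $C/(C-h)$ and differ by about a factor of two. Logarithmic bounds with larger constants were later obtained for files with costs~\cite{bbn} and, for $h=C$, with sizes~\cite{acer}. To our knowledge, the optimal randomized ratio was not known for any fixed value of $h/C$ in $(0,1)$.

For example, when $C=2h$, these upper bounds do not improve on the deterministic ratio, which tends to $2$. Moreover, even an optimal ratio uses only one point of Belady's curve. It leaves open what a policy could gain from the other points, including those at sizes larger than its own. This leads to two questions:
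\begin{center}
\begin{minipage}{0.9\linewidth}\itshape
\begin{enumerate}
\item How close can an online cache of size $C$ come to Belady's policy with size $h$?
\item What is the strongest attainable benchmark that can be built from the miss curves of Belady's policy, \LRU{} and \LFU{}?
\end{enumerate}
\end{minipage}
\end{center}

\subsection*{Contributions}
We answer both questions in the limit of large caches. The answers involve the function
\begin{equation}\label{e:c}
c(\xi)\triangleq\frac1\xi\ln\frac1{1-\xi}=\int_0^1\frac{du}{1-u\xi},\qquad 0<\xi<1 .
\end{equation}

\noindent\textbf{The optimal randomized ratio.}
The optimal ratio is $(1+o(1))\,c(h/(C+1))$, uniformly in $1\le h\le C$ (Cor.~\ref{cor:ratio}). By~\eqref{e:c}, it is asymptotically the average of the deterministic ratios over the offline sizes up to $h$. For $C=2h$ it tends to $2\ln2\approx1.386$. The lower bound comes from uniform random requests (Thm.~\ref{thm:lower}). The upper bound is attained by \RGD{}, a version of Young's \texttt{GreedyDual}~\cite{young94} with random timers, which takes $\cO(\log C)$ operations per request (Thm.~\ref{thm:rgd}). For $h=C$ its ratio is $(1+o(1))\ln C$, although it stores nothing about evicted files. Marking policies cannot have ratio $(2-\varepsilon)H_C$ for all $C$~\cite{ckn}. The optimal ratio extends to files with sizes and costs when $C-h$ is large compared with the largest file (Thm.~\ref{thm:general}). The extension rests on an online rounding that loses a factor $1+2\varepsilon$ and uses extra space depending only on $\varepsilon$ (Lemma~\ref{lem:round}).

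\medskip
\noindent\textbf{The strongest benchmark.}
For each size $k$, take the smallest of the miss count of \LRU{}, that of \LFU{}, and $\min_{h<k}c(h/k)\OPT_h$, where $\OPT_h$ is Belady's miss count. Our benchmark is the lower convex envelope of this function of $k$, evaluated at $C$. A single policy, \HEnv{}, attains it on every trace, up to a regret per request that vanishes for large caches and long traces (Thm.~\ref{thm:henv}). Conversely, for every choice of continuous upper bounds on the three curves, no policy guarantees less, even if it knows these bounds (Thm.~\ref{thm:minimax}). Any finite family of deterministic online policies can replace \LRU{} and \LFU{}.

\medskip
Several ingredients come from earlier work. Exponential timers come from randomized ski rental~\cite{kmmo}. The fractional policy of Lemma~\ref{lem:frac} is the primal-dual rule of Bansal, Buchbinder and Naor~\cite{bbn} with a different parameter and an exact accounting, and Claim~\ref{claim:coarse} adapts their rounding. Keeping the shortest reuse intervals is a known way to estimate the offline optimum~\cite{bbh}. Convex envelopes of miss curves appear in \texttt{Talus}~\cite{talus}, and mixing policies with switching costs through \Hedge{} is due to Blum and Burch~\cite{bb}.

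\medskip
\noindent\textbf{Outline.} Section~\ref{s:problem} sets up the model. Section~\ref{s:lower} proves the lower bound on the ratio, and Section~\ref{s:timers} gives the matching policies. Section~\ref{s:experts} treats entire miss curves, and Section~\ref{s:conclusion} concludes. The appendices contain the rounding construction and the bound for \Hedge{}.

\section{Problem Formulation}\label{s:problem}

A trace $\mathbf f=(f_1,\dots,f_T)$ is a sequence of files from a countable catalog, fixed by an oblivious adversary. A cache starts empty, holds at most $C$ files, and must contain $f_t$ at the end of step $t$. An online policy $\cA$ sees $f_1,\dots,f_t$ at step $t$, and $M^{\cA}$ denotes its number of fetches. A \textit{demand} policy fetches only the requested file and evicts only to make room for it, so its fetches are its misses.

Any policy can be turned online into a demand policy at no extra cost. We simulate it and, when room is needed, evict files that are absent from the simulated cache. Each real fetch of a file is then matched by a simulated fetch of that file since its last real eviction, or since the start. Hence all our upper bounds hold for demand policies, and lower bounds need only consider them.

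Let $\OPT_h$ be the offline minimum number of fetches with cache size $h\ge1$. The ratio $R(h,C)$ is the infimum of all $\rho$ such that some randomized online policy with cache size $C$ satisfies $\E[M^{\cA}]\le\rho\,\OPT_h+\beta$ on all traces, for a constant $\beta$. From the integral in~\eqref{e:c},
\begin{equation}\label{e:cshift}
c(h/k)\le\frac{k'-h}{k-h}\,c(h/k')\qquad\text{for }h<k\le k' .
\end{equation}

\medskip
\noindent\textbf{Sizes and costs.} In the general model, file $i$ has a size $s_i\in(0,1]$ and a fetching cost $w_i>0$. The capacity bounds the total size, and $M^{\cA}$ and $\OPT_h$ are total costs. Unless we say otherwise, $s_i=w_i=1$.

\medskip
\noindent\textbf{Kept and dropped requests.} Let $t^+$ be the time of the next request for $f_t$, with $t^+=\infty$ if there is none. Fix an optimal offline demand policy with size $h$. Request $t$ is \textit{kept} if $t^+\le T$ and this policy stores $f_t$ from $t$ to $t^+$. Otherwise it is \textit{dropped}. Charging the first fetch of each file to its last request gives
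\begin{equation}\label{e:opt}
\OPT_h=\sum_{t\text{ dropped}}w_{f_t}.
\end{equation}

\noindent\textbf{Fractional policies.} A fractional policy with capacity $k$ is a deterministic online rule that stores a fraction $x_t(i)\in[0,1]$ of each file. This fraction is zero for files not yet requested, and
\[
x_t(f_t)=1,\qquad \sum_{i\ne f_t}s_ix_t(i)\le k .
\]
Its cost is $F=\sum_t\sum_iw_i\,(x_t(i)-x_{t-1}(i))^+$.

\section{Uniform requests are hard}\label{s:lower}

On uniform random requests, an online policy gains nothing from choosing what to evict. An offline policy can keep exactly the files that return soon. Lemma~\ref{lem:uniform} quantifies this advantage. Let
\[
m(\tau)\triangleq1-(1+\tau)e^{-\tau},
\]
which increases from $0$ to $1$ on $[0,\infty)$.

\begin{lemma}\label{lem:uniform}
Fix $\nu,\tau,\delta>0$ and $\xi>\nu\,m(\tau)$. Let the requests be independent and uniform on $n=\lceil\nu C\rceil$ files. For all large $C$ and all $h\ge\xi C$, almost surely,
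\[
\limsup_{T\to\infty}\OPT_h/T\le e^{-\tau}+\delta .
\]
\end{lemma}

\begin{proof}
Extend the trace to all integer times, and let $L=\lfloor\tau n\rfloor$. Let $N_t$ be the number of files that have requests at times $u\le t<v$ with $v-u\le L$. For a given file, the times since its last request and until its next request are independent and geometric. Therefore
\[
\E[N_t]=n\left(1-(1-1/n)^L(1+L/n)\right)=(\nu\,m(\tau)+o(1))\,C .
\]
The variable $N_t$ depends on at most $2L$ requests, and changing one request changes it by at most $1$. By the Efron--Stein inequality its variance is at most $L$. Chebyshev's inequality gives $\Pr(N_t>\xi C-1)\to0$ as $C\to\infty$.

Store $f_t$ until $t^+$ whenever $t^+-t\le L$ and $N_t\le\xi C-1$. Consider the selected intervals $[t,t^+)$ that contain a given time, and let $u$ be the start of the latest one. All of them are counted by $N_u$, so there are at most $h-1$. One slot remains for the current request, and the schedule is feasible. Each request is unselected with probability at most $(1-1/n)^L+o(1)=e^{-\tau}+o(1)$. There are at most $n$ first fetches, so the ergodic theorem finishes the proof.
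\end{proof}

\begin{theorem}\label{thm:lower}
As $C\to\infty$, $R(h,C)\ge(1-o(1))\,c(h/(C+1))$, uniformly in $1\le h\le C$.
\end{theorem}

\begin{proof}
On uniform requests over $n\ge C$ files, every online policy misses each request with probability at least $1-C/n$. By passing to subsequences, we may assume that $h/C\to\xi\in[0,1]$. If $\xi=0$, then $c(h/(C+1))\to1$, and a trace of distinct files shows that $R(h,C)\ge1$.

\medskip
\noindent\textbf{Case $0<\xi<1$.} Let $\tau=-\ln(1-\xi)$, so that $m(\tau)=\xi-(1-\xi)\tau$. For every $\nu$ with $1<\nu<\xi/m(\tau)$, Lemma~\ref{lem:uniform} gives $\liminf R(h,C)\ge(1-1/\nu)e^{\tau}$. Letting $\nu$ increase to $\xi/m(\tau)$ yields
\[
\liminf R(h,C)\ge\frac{1-m(\tau)/\xi}{1-\xi}=\frac\tau\xi=c(\xi).
\]

\noindent\textbf{Case $\xi=1$.} Here the classical phase argument~\cite{fiat,young91} suffices. Let $D=C-h+1$ and $\Lambda=\ln(C/D)$. Then $\Lambda\to\infty$ and $c(h/(C+1))\sim\Lambda$. Take $n=C+\lceil D\Lambda\rceil$, and cut the trace into phases, each ending when its $h$-th distinct file appears. The phase lengths are independent with mean $n(H_n-H_{n-h})$. An offline policy that loads the files of each phase at its start pays at most $n-h$ per phase after the first. Hence
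\[
R(h,C)\ge\frac{n-C}{n-h}\,(H_n-H_{n-h})\ge\frac{\Lambda}{\Lambda+1}\bigl(\Lambda-\ln(\Lambda+2)\bigr)=(1-o(1))\Lambda .\qedhere
\]
\end{proof}

\section{Caching with Timers}\label{s:timers}

Fix $\tau>0$ and let $\alpha\triangleq1/(1-e^{-\tau})$. A \textit{timer} is a random variable $\Theta$ such that $e^{\Theta}$ is uniform on $[1,e^\tau]$. Its survival function is
\[
q(\ell)\triangleq\Pr(\Theta>\ell)=\frac{(e^\tau-e^\ell)^+}{e^\tau-1}.
\]
Suppose that a file pays rent at unit rate until its timer expires, and pays $1$ for a miss if it is requested after that. If the request comes after time $\ell$, direct integration shows that the expected payment is
\begin{equation}\label{e:ski}
1-q(\ell)+\int_0^\ell q(u)\,du=\alpha\min\{\ell,\tau\}.
\end{equation}
We run these timers on a clock that advances only when the cache needs room. Algorithm~\ref{alg:rgd} describes the resulting policy. It can be implemented with one heap.

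\begin{algorithm}[ht]
\caption{\RGD{}: \texttt{GreedyDual} with random timers}\label{alg:rgd}
\begin{algorithmic}[1]
\Require Cache size $C\ge2$, parameter $\tau>0$
\State $y\gets0$ \Comment{Clock}
\For{$t=1$ to $T$}
\If{$f_t$ is not cached and the cache is full}
\State Evict the file with the smallest key, and set $y$ to that key
\EndIf
\State Draw an independent timer $\Theta_t$, and store $f_t$ with key $y+\Theta_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Identity~\eqref{e:ski} does not apply directly, because the clock depends on the timers: evicting a file early frees a slot and can slow the clock down. Most of the proof below bounds this effect.

\begin{theorem}\label{thm:rgd}
For all large $C$ and all $1\le h\le C$, there is a value of $\tau$ such that, on every trace,
\[
\E[M^{\RGD}]\le\left(1+\cO\bigl(1/\sqrt{\ln C}\bigr)\right)c\!\left(\frac h{C+1}\right)\OPT_h .
\]
\end{theorem}

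\begin{proof}
Write $M=M^{\RGD}$ and $D=C-h+1$. Let $y_t$ be the clock after step $t$, and let $Y=y_T$. The key of request $t$ is $y_t+\Theta_t$. Keys are almost surely distinct. If $y_t>0$, then $y_t$ is the key of an earlier request, which we call the \textit{parent} of $t$. A key is thus the sum of the timers of a request and of its ancestors.

For the analysis, let evicted files retain their last key. Cached keys exceed the clock, and evicted keys do not. So $y_t$ is the maximum of $y_{t-1}$ and the $C$-th largest key among the files other than $f_t$, when there are that many. This recursion shows that each $y_t$ is a continuous, nondecreasing and piecewise linear function of the timers.

\medskip
\noindent\textbf{Accounting for the clock.} Let $\ell_t=y_{\min\{t^+,T\}}-y_t$. The key of request $t$ stays in the cache while the clock advances by $\min\{\Theta_t,\ell_t\}\le\tau$. The clock advances only when the cache is full. At any step $u$, at most $h$ kept requests satisfy $t<u\le t^+$. Hence
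\begin{equation}\label{e:rent}
\sum_t\min\{\Theta_t,\ell_t\}=CY,\qquad\sum_{t\text{ kept}}\ell_t\le hY .
\end{equation}
When the clock advances at step $u$, the offline cache contains $f_u$ and the online cache does not yet contain it. So at least $D$ of the $C$ cached keys belong to dropped requests. By~\eqref{e:opt},
\begin{equation}\label{e:Y}
DY\le\tau\,\OPT_h .
\end{equation}

\noindent\textbf{Cost of one request.} Let $I_t=1$ if $t^+=\infty$ or if request $t^+$ is a miss, and $I_t=0$ otherwise. Then $M=\sum_tI_t$. Put $P_t=I_t+\min\{\Theta_t,\ell_t\}$, so that $\sum_tP_t=M+CY$. For a dropped request, \eqref{e:ski} gives $\E[P_t]\le1+\E[\Theta_t]=\alpha\tau$.

Now fix all timers except $\Theta_t$, and write $\ell(\theta)$ for the value of $\ell_t$ when $\Theta_t=\theta$. Let $\ell^*$ be its value when $\Theta_t=\infty$. The runs with timers $\theta$ and $\infty$ coincide until the clock reaches $y_t+\theta$. So the key of $t$ is evicted when $\theta<\ell^*$ and is not evicted when $\theta>\ell^*$, and
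\begin{equation}\label{e:pinned}
\min\{\theta,\ell(\theta)\}=\min\{\theta,\ell^*\}.
\end{equation}
Let $\bar\ell(\theta)=\min\{\ell(\theta),\tau\}$. For a kept request, \eqref{e:ski} and~\eqref{e:pinned} show that the conditional expectation of $P_t$ is $\alpha\min\{\ell^*,\tau\}=\alpha\bar\ell(\tau)$. The distribution function of a timer is $1-e^{-\theta}$ times its density. Taking expectations over $\Theta_t$ only,
\[
\bar\ell(\tau)-\E[\bar\ell(\Theta_t)]=\int_0^\tau\bar\ell'(\theta)\Pr(\Theta_t<\theta)\,d\theta=\E\bigl[\bar\ell'(\Theta_t)(1-e^{-\Theta_t})\bigr].
\]
The derivative $\bar\ell'(\Theta_t)$ is $0$ or $1$. It is $1$ exactly when $\ell_t<\tau$, request $t^+$ is a miss, and the key evicted at step $t^+$ belongs to a proper descendant of $t$. We call such a kept request \textit{critical}. Summing over $t$ and using~\eqref{e:rent}, we obtain
\begin{equation}\label{e:master}
\E[M]\le\alpha\tau\,\OPT_h+(\alpha h-C)\,\E[Y]+K,\qquad
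K\triangleq\E\Bigl[\sum_{t\text{ critical}}\alpha(1-e^{-\Theta_t})\Bigr].
\end{equation}
Each summand of $K$ is at most $\min\{1,\alpha\Theta_t\}$. We bound $K$ in two ways.

\medskip
\noindent\textbf{First bound on $K$.} We show that, for every integer $J\ge1$,
\begin{equation}\label{e:K1}
K\le\frac{\alpha\tau}J\,\E[M]+\alpha JH_C\,\E[Y].
\end{equation}
Let $\eta=\tau/J$. The events $\{\Theta_t<\ell^*\}$ and $\{\Theta_t>\tau-\eta\}$ are negatively correlated, and $q(\tau-\eta)\le\alpha\eta$. So the critical requests with $\Theta_t>\tau-\eta$ contribute at most $\alpha\eta\,\E[M]$ to $K$.

The other critical requests contribute at most $\alpha\int_0^\infty\E[Q_v]\,dv$, where $Q_v$ counts those among them with $y_t\le v<y_t+\Theta_t$. Fix $v$. If $Y\le v$, then $Q_v=0$. Otherwise, let $u$ be the first step with $y_u>v$, and let $S$ be the set of $C$ requests whose keys are cached just before step $u$. Every request counted by $Q_v$ belongs to $S$.

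Condition on $u$, on $S$, and on all timers outside $S$. These determine $y_1,\dots,y_{u-1}$. The only remaining condition on the timers in $S$ is that each of their keys exceeds $v$. These keys are therefore independent, and the key of $t\in S$ has density proportional to $z\mapsto e^z$ on $(v,y_t+\tau]$.

Split $(v,v+\tau]$ into $J$ intervals of length $\eta$. For one such interval $(a,a+\eta]$, let
\[
G=\{t\in S:\ y_t+\tau\in(a,a+\eta],\ \ y_t+\Theta_t\le a\}.
\]
Every $t\in S$ with $\Theta_t\le\tau-\eta$ lies in one of these $J$ sets. Given $G$ and the keys of $S\setminus G$, the keys of $G$ are independent and identically distributed on $(v,a]$.

Take a kept $t\in G$, and suppose that $i$ members of $G$, including $t$, have their next request at time $t^+$ or later. Permuting the keys of these $i$ requests only relabels their files during steps $u,\dots,t^+-1$. Thus the smallest cached key just before step $t^+$ is equally likely to descend from each of them. It descends from at most one, since keys that were cached simultaneously are not ancestors of one another. So $t$ is critical with probability at most $1/i$. Different kept members of $G$ have different values of $i$, and $G$ contains at most $H_C$ critical requests in expectation. Hence $\E[Q_v]\le JH_C\Pr(Y>v)$, which proves~\eqref{e:K1}.

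\medskip
\noindent\textbf{Second bound on $K$.} We show that, for $0<A<\tau$,
\begin{equation}\label{e:K2}
K\le\frac{\tau}{A}\,\OPT_h+\frac{C}{e^{\tau-A}-1}\,\E[Y].
\end{equation}
By~\eqref{e:opt} and~\eqref{e:rent},
\[
\sum_{t\text{ kept}}(\ell_t-\Theta_t)^+\le hY-(CY-\tau\,\OPT_h)\le\tau\,\OPT_h .
\]
So at most $\tau\,\OPT_h/A$ critical requests have $\ell_t-\Theta_t>A$. For any other critical request, the key evicted at step $t^+$ descends from $t$, so its timer is at most $\ell_t-\Theta_t\le A$. Different requests give different evicted keys. It remains to count the evicted keys with timer at most $A$.

On $[0,A]$, the density of a timer is at most $q(\theta)/(e^{\tau-A}-1)$. For any request $t$, given the other timers, the probability that its key is evicted and $\Theta_t\le A$ is therefore at most $\E[\min\{\Theta_t,\ell^*\}]/(e^{\tau-A}-1)$. Summing over $t$ with~\eqref{e:pinned} and~\eqref{e:rent} proves~\eqref{e:K2}.

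\medskip
\noindent\textbf{Choice of $\tau$.} If $C-h\ge\ln^3C$, take $\tau=\ln(C/(C-h))$. Then $\alpha h=C$ and $\alpha\tau=c(h/C)\le1+\ln C$. Combining \eqref{e:Y}, \eqref{e:master} and~\eqref{e:K1} gives
\[
\left(1-\frac{c(h/C)}J\right)\E[M]\le\left(1+\frac{JH_C}{D}\right)c(h/C)\,\OPT_h .
\]
The claim follows with $J=\lceil\ln^{3/2}C\rceil$ and~\eqref{e:cshift}.

If $C-h<\ln^3C$, take $A=\sqrt{\ln C}$ and $\tau=\ln C+2A$. Both $\alpha h-C$ and $C/(e^{\tau-A}-1)$ are then at most $2e^{-A}$. Combining \eqref{e:Y}, \eqref{e:master} and~\eqref{e:K2} gives
\[
\E[M]\le(\alpha+1/A+4e^{-A})\,\tau\,\OPT_h=\bigl(\ln C+\cO(\sqrt{\ln C})\bigr)\OPT_h .
\]
In this range $c(h/(C+1))\ge\ln C-\cO(\ln\ln C)$, which finishes the proof.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:rgd} answer the first question.

\begin{corollary}\label{cor:ratio}
As $C\to\infty$, $R(h,C)=(1+o(1))\,c(h/(C+1))$, uniformly in $1\le h\le C$.
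\end{corollary}

To handle sizes and costs, and later to mix caches of different sizes, we replace each timer by its survival function. This makes the clock deterministic.

\begin{lemma}\label{lem:frac}
In the general model, for all $1\le h<k$, there is a fractional policy with capacity $k$ that fetches only the requested file and has cost $F\le c(h/k)\,\OPT_h$.
\end{lemma}

\begin{proof}
Choose $\tau$ such that $\alpha=k/h$. Then $\alpha\tau=c(h/k)$. The \textit{age} of a previously requested file $i$ is $s_i/w_i$ times the advance of the clock since its last request, and the policy stores the fraction $q(\text{age})$ of it. At step $t$, the policy advances the clock by the least amount that brings the total stored size of the files other than $f_t$ to at most $k$. It then resets the age of $f_t$ to zero.

Let $Y$ be the final clock, and let $\ell_t$ be the age of $f_t$ after step $\min\{t^+-1,T\}$. While the clock advances, the files other than the requested one occupy at least $k$ in the fractional cache and at most $h$ in the offline cache. Hence
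\[
kY\le\sum_tw_{f_t}\int_0^{\ell_t}q(u)\,du,\qquad\sum_{t\text{ kept}}w_{f_t}\ell_t\le hY .
\]
Charge $w_{f_t}(1-q(\ell_t))$ to request $t$ if $t^+\le T$, and $w_{f_t}$ otherwise. These charges sum to $F$. By~\eqref{e:ski}, the charge plus $w_{f_t}\int_0^{\ell_t}q$ is at most $\alpha w_{f_t}\ell_t$ for a kept request, and at most $\alpha\tau w_{f_t}$ for a dropped one. Thus $F+kY\le\alpha hY+\alpha\tau\,\OPT_h$, and the clock terms cancel.
\end{proof}

The roundings in~\cite{bbn,acer} lose a constant factor, which would destroy the exact ratio. The next lemma, proved in Appendix~\ref{app:round}, avoids this loss. Its extra space does not depend on the capacity, the catalog, the costs or the length of the trace.

\begin{lemma}\label{lem:round}
Let $0<\varepsilon\le1$ and $\sigma_\varepsilon\triangleq3+\varepsilon^{-1}\ln(2500/\varepsilon)$. In the general model, every fractional policy with capacity $k$ and cost $F$ can be turned into a randomized online policy with capacity $k+\sigma_\varepsilon$ and expected cost at most $(1+2\varepsilon)F$.
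\end{lemma}

\begin{theorem}\label{thm:general}
In the general model, if $d=C-h$ is large enough, there is an online policy $\cA$ with capacity $C$ such that, on every trace,
\[
\E[M^{\cA}]\le\left(1+\cO\bigl(\sqrt{(\ln d)/d}\bigr)\right)c(h/C)\,\OPT_h .
\]
\end{theorem}

\begin{proof}
Take $\varepsilon=\sqrt{(\ln d)/d}$, so that $\sigma_\varepsilon=\cO(\sqrt{d\ln d})$. Apply Lemmas~\ref{lem:frac} and~\ref{lem:round} with $k=C-\sigma_\varepsilon$, and then~\eqref{e:cshift}.
\end{proof}

Unit files are a special case, so Theorem~\ref{thm:lower} shows that this ratio is asymptotically optimal as $d\to\infty$.

\section{Caching with Experts of All Sizes}\label{s:experts}

We return to unit files. Fix a finite nonempty set $\cE$ of deterministic online demand policies, each defined for every cache size, such as $\cE=\{\LRU,\LFU\}$. Let $M^{e,k}$ be the miss count of $e$ with cache size $k$, and write $M^{\OPT,k}=\OPT_k$. For integers $1\le k\le C^2$ and real $\kappa\ge1$, define
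\begin{align}
U_k&\triangleq\min\Bigl\{\min_{e\in\cE}M^{e,k},\ \min_{1\le h<k}c(h/k)\,\OPT_h\Bigr\},\nonumber\\
\cB_\kappa&\triangleq\min\Bigl\{\sum_k\lambda_kU_k:\ \lambda\ge0,\ \sum_k\lambda_k=1,\ \sum_k\lambda_kk\le\kappa\Bigr\}.\label{e:bench}
\end{align}
Our benchmark is $\cB_C$. For $\cE=\{\LRU,\LFU\}$ it is at most $\min\{M^{\LRU,C},M^{\LFU,C}\}$, the benchmark of~\cite{bmz}. It is also at most $c(h/C)\OPT_h$ for every $h<C$.

The policy \HEnv{} has one parameter $\varepsilon\in(0,1]$. Let $\kappa=C-\sigma_\varepsilon$, and assume that $\kappa\ge1$. The \textit{base policies} of size $k$ are the policies of $\cE$ with cache size $k$ and the fractional policies of Lemma~\ref{lem:frac} with integer $h<k$. An \textit{expert} consists of a vertex $\lambda$ of the polytope in~\eqref{e:bench} and of one base policy for each size in the support of $\lambda$. It stores the $\lambda$-weighted average of their contents. \HEnv{} averages the experts with the weights of \Hedge{} (Appendix~\ref{app:hedge}) and rounds the result with Lemma~\ref{lem:round}.

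\begin{theorem}\label{thm:henv}
\HEnv{} uses a cache of size $C$, and on every trace
\begin{equation}\label{e:mult}
\E[M^{\HEnv}]\le(1+\cO(\varepsilon))\,\cB_{C-\sigma_\varepsilon}+\cO(\varepsilon^{-1}C\ln C).
\end{equation}
In particular, for large $C$ and $\varepsilon=\sqrt{(\ln C)/C}$,
\begin{equation}\label{e:add}
\E[M^{\HEnv}]-\cB_C\le\cO\Bigl((T+C^2)\sqrt{(\ln C)/C}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Each expert is a fractional policy with capacity $\kappa$ and cost at most $1$ per step. A vertex of the polytope has at most two nonzero coordinates and is determined by its support. So there are at most $C^4(|\cE|+C^2)^2$ experts. The minimum in~\eqref{e:bench} is attained at a vertex. By Lemma~\ref{lem:frac}, some expert therefore has cost at most $\cB_\kappa$. Claim~\ref{claim:hedge} and Lemma~\ref{lem:round} give~\eqref{e:mult}.

Now take an optimal $\lambda$ for $\cB_C$, and move a fraction $\sigma_\varepsilon/(C-1)$ of its mass to $k=1$. The result is feasible for $\cB_\kappa$. Since all $U_k$ lie in $[0,T]$, we have $\cB_\kappa\le\cB_C+T\sigma_\varepsilon/(C-1)$ and $\cB_\kappa\le T$. This gives~\eqref{e:add}.
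\end{proof}

We next show that the benchmark cannot be improved at any choice of curves. A \textit{profile} $\mathbf b$ is a family of continuous functions $b_e:(0,\infty)\to[0,1]$, one for each $e\in\cE\cup\{\OPT\}$. Let $\cF_{C,T}(\mathbf b)$ be the set of traces of length $T$ such that
\begin{equation}\label{e:class}
M^{e,k}\le T\,b_e(k/C)+\sqrt T\qquad\text{for all }e\in\cE\cup\{\OPT\}\text{ and all }k\ge1 .
\end{equation}
The term $\sqrt T$ allows for the first fetch of each file. The continuous version of~\eqref{e:bench} is
\begin{align*}
u(\kappa)&\triangleq\min\Bigl\{\min_{e\in\cE}b_e(\kappa),\ \inf_{0<\xi<\kappa}c(\xi/\kappa)\,b_{\OPT}(\xi)\Bigr\},\\
V_{\mathbf b}(\kappa)&\triangleq\inf\Bigl\{\sum_j\lambda_ju(\kappa_j):\ \sum_j\lambda_j\kappa_j\le\kappa\Bigr\},
\end{align*}
where the last infimum is over finite convex combinations of points $\kappa_j>0$.

\begin{theorem}\label{thm:minimax}
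For every profile $\mathbf b$,
\[
\lim_{C\to\infty}\limsup_{T\to\infty}\left|\,\inf_{\cA}\sup_{\mathbf f\in\cF_{C,T}(\mathbf b)}\frac{\E[M^{\cA}]}T-V_{\mathbf b}(1)\right|=0,
\]
where $\cA$ ranges over all randomized online policies with cache size $C$, which may depend on $\mathbf b$ and $T$. The limit is attained by \HEnv{}, which depends on neither.
\end{theorem}

\begin{proof}
Write $V=V_{\mathbf b}(1)$. For the upper bound, take a nearly optimal combination of sizes $\kappa_j$, together with nearly optimal values $\xi_j$ where they are needed. Use the sizes $\lfloor\kappa_jC\rfloor$ and $\lceil\xi_jC\rceil$ in~\eqref{e:bench}. By continuity and~\eqref{e:class}, $\cB_C/T\le V+o(1)$ uniformly on $\cF_{C,T}(\mathbf b)$, as $T\to\infty$ and then $C\to\infty$. Now apply~\eqref{e:add}.

For the lower bound, assume that $V>0$. We turn a supporting line of the envelope into a random trace.

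\medskip
\noindent\textbf{A supporting line.} The function $V_{\mathbf b}$ is finite, convex and nonincreasing on $(0,\infty)$. Let $-g\le0$ be a subgradient at $1$, and let $a=V+g$. Then $u(\kappa)\ge a-g\kappa$ for all $\kappa>0$. Letting $\kappa\to0$ shows that $a\le1$. If $g>0$, let $\nu=a/g>1$, so that $a(1-1/\nu)=V$. If $g=0$, take $\nu$ arbitrarily large, so that $a(1-1/\nu)$ is arbitrarily close to $V$. In both cases,
\begin{equation}\label{e:line}
u(\kappa)\ge a(1-\kappa/\nu)\qquad\text{for all }\kappa>0 .
\end{equation}
For $\tau>0$, apply~\eqref{e:line} with $\xi=\nu\,m(\tau)$ and $\kappa=\xi/(1-e^{-\tau})$. Then $c(\xi/\kappa)=\tau/(1-e^{-\tau})$ and $1-\kappa/\nu=\tau e^{-\tau}/(1-e^{-\tau})$. We obtain
\begin{equation}\label{e:curve}
b_{\OPT}(\nu\,m(\tau))\ge ae^{-\tau}\qquad\text{for all }\tau>0 .
\end{equation}

\noindent\textbf{The trace.} Fix $0<a'<a$ and $1<\nu'<\nu$. The trace consists of $\lfloor a'T\rfloor$ independent uniform requests on $n=\lceil\nu'C\rceil$ files, followed by repetitions of the last request. We show that, for every large $C$, it satisfies~\eqref{e:class} with probability tending to $1$ as $T\to\infty$. For $k\ge n$, all miss counts are at most $n\le\sqrt T$. Only the finitely many sizes $k<n$ remain.

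\medskip
\noindent\textbf{Miss counts of the online policies.} Once its cache is full, a demand policy of size $k<n$ misses each uniform request with conditional probability $1-k/n$. So $M^{e,k}/T\to a'(1-k/n)$ in probability. For large $C$ we have $n\le\nu C$. By~\eqref{e:line}, this limit is then strictly smaller than $b_e(k/C)$.

\medskip
\noindent\textbf{Miss count of Belady's policy.} Let $\eta=\frac12\ln(a/a')$. For $k<n$, define $\tau$ by $\nu\,m(\tau)=k/C$, and let $\tau'$ be the largest multiple of $\eta$ with $\tau'\le\tau$. Since $m(\tau)<\nu'/\nu<1$, the value $\tau'$ lies in a finite set that does not depend on $C$. We claim that, with probability tending to $1$,
\[
\OPT_k\le a'Te^{\eta-\tau'}.
\]
This is trivial if $\tau'=0$. Otherwise $k/C\ge\nu\,m(\tau')>\nu'm(\tau')$, and the claim follows from Lemma~\ref{lem:uniform} with parameters $\nu'$ and $\tau'$. Finally, \eqref{e:curve} gives $a'e^{\eta-\tau'}\le ae^{-\tau}\le b_{\OPT}(k/C)$.

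\medskip
\noindent\textbf{Miss count of $\cA$.} On the random trace, every online demand policy has at least $\lfloor a'T\rfloor(1-1/\nu')$ expected misses. The traces outside $\cF_{C,T}(\mathbf b)$ contribute $o(T)$ to this expectation. So some trace in $\cF_{C,T}(\mathbf b)$ causes $a'(1-1/\nu')T-o(T)$ expected misses. Letting $a'\to a$ and $\nu'\to\nu$ finishes the proof.
\end{proof}

The proof also identifies the worst case. For every profile with $V_{\mathbf b}(1)>0$, the minimax value is approached by uniform random requests on a suitable catalog, padded with repetitions.

\section{Conclusion}\label{s:conclusion}

We determined the asymptotically optimal randomized competitive ratio for every offline cache size, and showed that a policy with no eviction history attains it. We then identified the strongest guarantee that follows from upper bounds on the miss curves of Belady's policy, \LRU{} and \LFU{}, and attained it with a mixture of experts. These statements are asymptotic in the cache size. In particular, \eqref{e:add} is not $o(T)$ for a fixed $C$, and the exact value of $R(h,C)$ for small caches remains open. We also made no attempt to limit the time and memory used by \HEnv{}, and it would be useful to attain the envelope with a policy as light as \RGD{}.

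\appendix

\section{Rounding construction}\label{app:round}

Independent rounding preserves the cost but may overflow the cache. We bias it slightly toward eviction, so that overflows are rare, and we repair them with a rounding that loses a constant factor. We begin with the latter, which follows~\cite{bbn}. The \textit{variation} of a sequence of vectors $r$ is the sum of $w_i|\Delta r_i|$ over all changes of all coordinates. A set is identified with its indicator vector.

\begin{claim}\label{claim:coarse}
Let $r$ be a finitely supported vector with entries in $[0,1]$ that starts at zero and changes one coordinate at a time. One can maintain online a random set $W\subseteq\{i:r_i>0\}$ with $\sum_{i\in W}s_i\ge\sum_is_ir_i-1$, whose expected variation is at most $26$ times that of $r$.
\end{claim}

\begin{proof}
Let $r'_i=\min\{1,2r_i\}$. For each integer $p\ge0$, treat the files with $s_i\in(2^{-p-1},2^{-p}]$ separately. Among them, group $j$ consists of the files with $w_i\in[2^j,2^{j+1})$. Let $\Sigma_j$ be the sum of $r'_i$ over the groups $j$ and above. For $v\in[0,1)$, let
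\[
n_j(v)=\lfloor\Sigma_j+v\rfloor-\lfloor\Sigma_{j+1}+v\rfloor .
\]
The values of $n_j$ differ by at most $1$, and its integral is $\Sigma_j-\Sigma_{j+1}$. We maintain sets $\Omega_i\subseteq[0,1)$, each a finite union of half-open intervals of total length $r'_i$, such that the sets of group $j$ cover each point $v$ exactly $n_j(v)$ times. We draw one uniform $v$ at the start and let $W=\{i:v\in\Omega_i\}$.

\medskip
\noindent\textbf{Size.} The set $W$ contains at least $\sum_ir'_i-1$ files of the size class, including all those with $r'_i=1$. So it contains at least $2\sum_{i:r'_i<1}r_i-1$ of the others, each of size more than $2^{-p-1}$. Its size within the class is therefore at least $\sum_is_ir_i-2^{-p-1}$. These losses sum to at most $1$.

\medskip
\noindent\textbf{Variation.} When $r'_i$ changes by $\Delta$ in absolute value, add or remove length $\Delta$ in $\Omega_i$. The groups above that of $i$ are unaffected. In each other group $j$, the coverage minus $n_j$ has integral zero and $L^1$ norm at most $3\Delta$. An over-covered point lies in more sets than an under-covered point, so some set contains the first and not the second. We can thus move a piece of this set from an over-covered interval to an under-covered one of equal length. Doing so on the whole of the smaller of the two regions lowers the largest excess or the largest shortage, so finitely many moves restore the invariant. They change the sets of the group by total length at most $3\Delta$.

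The numbers $2^{j+1}$ sum to at most $4w_i$ over these groups. The expected variation of $W$ is therefore at most $w_i\Delta+12w_i\Delta$. Since $\Delta\le2|\Delta r_i|$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $z_i=1-x(i)$ be the absent fraction of file $i$. Split each step into moves that change one coordinate. The fractional cache starts empty, so the variation of $z$ is at most $2F$. Draw independent uniform variables $\omega_i\in[0,1)$ once, and let
\[
Z_i=\ind\{\omega_i<(1+\varepsilon)z_i\}.
\]
Files with $Z_i=1$ are left out of the cache. The changes of $Z_i$ from $1$ to $0$ have total expected cost at most $(1+\varepsilon)F$. Files not yet requested have $z_i=Z_i=1$ and contribute nothing below.

\medskip
\noindent\textbf{The repair.} Class $j$ consists of the files with $w_i/s_i\in[2^j,2^{j+1})$. Let $B=\sigma_\varepsilon-2$, and define
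\[
S_j=\sum_{i\text{ in classes }\ge j}s_i(z_i-Z_i),\qquad
A_j=\Bigl(\max_{l\ge j}S_l-B\Bigr)^+,\qquad a_j=A_j-A_{j+1}.
\]
Let $v^j$ be the vector with entries $z_i(1-Z_i)$ on class $j$, and write $\|v\|=\sum_is_i|v_i|$. Since $A_j=\max\{A_{j+1},S_j-B\}$ and $A_{j+1}\ge S_{j+1}-B$, we have
\[
0\le a_j\le(S_j-S_{j+1})^+\le\|v^j\|.
\]
Define $r$ on class $j$ as $a_jv^j/\|v^j\|$, or as zero if $v^j=0$. Its entries lie in $[0,1]$, and $r_i>0$ implies $Z_i=0$ and $z_i>0$. Apply Claim~\ref{claim:coarse} to $r$ with independent randomness. The cache stores the files with $Z_i=0$ and $i\notin W$.

\medskip
\noindent\textbf{Feasibility.} At the end of step $t$ we have $z_{f_t}=0$, so $f_t$ is stored. Moreover, $\sum_is_ir_i=\sum_ja_j\ge\sum_is_i(z_i-Z_i)-B$. The total stored size is thus
\[
\sum_is_ix_t(i)+\sum_is_i(z_i-Z_i)-\sum_{i\in W}s_i\le(k+1)+B+1=k+\sigma_\varepsilon .
\]

\noindent\textbf{Repairs are rare.} For each file, $\E[e^{\varepsilon s_i(z_i-Z_i)}]\le1$. This is clear if $(1+\varepsilon)z_i\ge1$. Otherwise, with $\gamma=\varepsilon s_i\le\varepsilon$, the expectation is at most
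\[
\exp\bigl(\gamma z_i-(1+\varepsilon)z_i(1-e^{-\gamma})\bigr)\le1,
\]
because $1-e^{-\gamma}\ge\gamma/(1+\gamma)$. Consider a move of coordinate $i$, and let $\Gamma$ be the event that some $S_j$, with the term of $i$ omitted, exceeds $B-1$. This event is independent of $\omega_i$. Order the other files by decreasing class. The exponentials of $\varepsilon$ times their partial sums form a nonnegative supermartingale, so the maximal inequality gives
\[
\Pr(\Gamma)\le e^{-\varepsilon(B-1)}=\varepsilon/2500 .
\]
Outside $\Gamma$, we have $r=0$ both before and after the move.

\medskip
\noindent\textbf{Repairs are cheap.} Let $i$ be in class $l$, and let $\Delta=s_i(|\Delta z_i|+|\Delta Z_i|)$. The move does not affect $r$ on the classes above $l$. For $j\le l$, it changes $a_j$ by at most $2\Delta$ and $v^j$ by at most $\Delta$ in norm. Whenever $0\le a\le\|v\|$ and $0\le a'\le\|v'\|$, the triangle inequality gives
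\[
\left\|\frac{av}{\|v\|}-\frac{a'v'}{\|v'\|}\right\|\le|a-a'|+2\|v-v'\|.
\]
So $r$ changes by at most $4\Delta$ in norm on each class $j\le l$. Its variation in this move is at most
\[
\ind_\Gamma\sum_{j\le l}2^{j+1}\cdot4\Delta\le16\,w_i\,(|\Delta z_i|+|\Delta Z_i|)\,\ind_\Gamma .
\]
We have $\E|\Delta Z_i|\le2|\Delta z_i|$, and $\Delta Z_i$ is independent of $\Gamma$. Summing over moves, the expected variation of $r$ is at most $96F\varepsilon/2500$. By Claim~\ref{claim:coarse}, that of $W$ is at most $\varepsilon F$. A file is fetched only when $Z_i$ changes from $1$ to $0$ or when it leaves $W$. The expected cost is therefore at most $(1+2\varepsilon)F$.
\end{proof}

\section{Hedge}\label{app:hedge}

The following is a fractional form of the argument of Blum and Burch~\cite{bb}.

\begin{claim}\label{claim:hedge}
Consider $N$ fractional policies for unit files, with capacity $\kappa$, cost at most $1$ per step, and total costs $F^1,\dots,F^N$. For $0<\varepsilon\le1$, there is a fractional policy with capacity $\kappa$ and cost at most
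\[
(1+\varepsilon)^2\Bigl(\min_eF^e+\frac{(\kappa+1)\ln N}{\varepsilon}\Bigr).
\]
\end{claim}

\begin{proof}
Let $\ell_t^e\in[0,1]$ be the cost of policy $e$ at step $t$, and let $\eta=\varepsilon/(\kappa+1)$. Let $p_t^e$ be the probability proportional to $\exp(-\eta\sum_{u\le t}\ell_u^e)$, and store $x_t=\sum_ep_t^ex_t^e$. Put $L_t=\sum_ep_{t-1}^e\ell_t^e$.

Updating the contents with the old weights costs at most $L_t$. Since $p_t^e\ge p_{t-1}^e(1-\eta\ell_t^e)$, the weights move by at most $\eta L_t$ in total variation. Updating them therefore costs at most $(\kappa+1)\eta L_t=\varepsilon L_t$. The standard bound for \Hedge{}~\cite[Thm.~2.4]{cbl} is
\[
\sum_tL_t\le\frac{\eta\min_eF^e+\ln N}{1-e^{-\eta}} .
\]
The claim follows from $\eta/(1-e^{-\eta})\le1+\eta\le1+\varepsilon$.
\end{proof}

\end{document}
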